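# Line Search Can Make Stochastic Coordinate Descent Exponentially Slower for Weakly Regularized $L_2$-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical Stochastic Coordinate Descent (SCD) algorithms replace the fixed Lipschitz constant by a local componentwise constant found by line search, in order to decrease the factor in the convergence rate. We show that this can increase the factor exponentially, even for the $L_2$-loss linear SVM started at zero. We construct sparse training sets with $N$ features, $O(N)$ samples, entries of $O(\log N)$ bits and a minimizer of small norm. When the $l_1$ or $l_2$ regularization parameter $\lambda$ is zero or exponentially small in $N$, fixed-step SCD brings the expected optimality gap below one percent of the initial objective in $O(N^3)$ passes. The adaptive SCD of Tao, Kong, Chu and Wu and the coordinate descent Newton method both need more than $2^{N/2-3}$ passes, with independent sampling, random permutations or the natural cyclic order. For adaptive SCD with independent sampling, we show that the example is extremal in two ways. Its dependence on $\lambda$ is the worst possible up to logarithmic factors. Further, if the line search may vary its constant by a factor $\kappa$, the worst slowdown at this accuracy, relative to the fixed-step guarantee, is $\exp(\Theta(\sqrt\kappa))$.

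**Keywords:** Coordinate Descent Algorithms, Line Search, $L_2$-Loss, Lower Bounds.

## 1 Introduction

Let $(\mathbf x_1,y_1),\ldots,(\mathbf x_m,y_m)\in\mathbb R^N\times\{-1,1\}$ be a training set. The linear SVM with $L_2$-loss minimizes

$$F(\mathbf w)=\lambda P(\mathbf w)+f(\mathbf w),\qquad f(\mathbf w)=\sum_{j=1}^m\bigl(1-y_j\langle\mathbf w,\mathbf x_j\rangle\bigr)_+^2, \tag{1}$$

where $s_+=\max\{s,0\}$, $\lambda\ge0$, and $P(\mathbf w)=\sum_i p(w_i)$ is $\|\mathbf w\|_1$ or $\|\mathbf w\|_2^2$. We write $\mathbf w^*$ for the minimizer of least Euclidean norm and $F^*=F(\mathbf w^*)$. A Coordinate Descent (CD) method changes one component of $\mathbf w$ at each step, and $N$ steps form a *pass*.

Stochastic CD (SCD) with a fixed Lipschitz constant $L$ is well understood [10,7,5]. After $T$ passes from zero, its expected gap is $O((L\|\mathbf w^*\|^2+F(\mathbf 0))/T)$, however small $\lambda$ is. Practical solvers use local curvature instead. The CD Newton method (CDN) of Yuan et al. [14], which builds on [3,13], takes a one-variable Newton step with an Armijo search. Tao, Kong, Chu and Wu [12] proposed Adaptive Smooth SCD to combine this practice with the fixed-step theory. It backtracks from the local second derivative. By analogy with ISTA [1], they state that it retains the order of the fixed-step rate, and they argue that its smaller constants improve the factor in that rate.

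The proved guarantees for line search contain a different factor. Lee and Wright [4], extending Richtárik and Takáč [9], obtain an $O(1/T)$ rate in which $\|\mathbf w^*\|$ is replaced by the radius of the initial level set. The recent line search bounds in [8] also use this radius. For (1), it can be as large as order $1/\lambda$ under $l_1$ regularization even when $\mathbf w^*$ is small. We ask whether the algorithms really pay for it.

The negative results that we know do not answer this question. Sun and Ye [11] separate cyclic from randomized CD by a polynomial factor, but they use quadratics, on which local and global constants agree. Bolte and Pauwels [2] construct a smooth convex function on which the iterates of exact alternating minimization do not converge. Mukherjee, Rudin and Schapire [6] give small data sets on which AdaBoost takes exponentially many rounds. There, all good solutions have exponentially large norm, and they prove that AdaBoost is polynomial in that norm.

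In this paper, we show that line search itself can cause exponential running time on (1) when $\lambda$ is zero or exponentially small. Our training set has a small minimizer, and fixed-step SCD reaches any fixed relative accuracy in polynomially many passes. Adaptive Smooth SCD and CDN instead move exponentially far from the minimizer while decreasing the objective. For Adaptive Smooth SCD with independent sampling, this shows that the level-set bound is attained up to logarithmic factors. We also determine, up to a constant in the exponent, the worst slowdown at fixed accuracy when the range of its line search is limited.

Section 2 states the lower bound and describes the training set. Section 3 gives the matching upper bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2 Lower Bounds for SCD Algorithms with Line Search

Call $1-y_j\langle\mathbf w,\mathbf x_j\rangle$ the *residual* of sample $j$, and call the sample *active* if its residual is positive. For a point $\mathbf w$ and a coordinate $i$, let

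$$g=\nabla_if(\mathbf w),\qquad h=2\sum_{j\text{ active}}x_{ji}^2,\qquad H_0=\max\{h,\epsilon\}.$$

Here $h$ is the generalized second derivative of [3,14], and $\epsilon>0$ is the safeguard used in [12]. The number $L=\max_i2\sum_jx_{ji}^2$ bounds all componentwise Lipschitz constants. The one-variable subproblem is

$$d(H)=\arg\min_d\Bigl\{q(d)+\frac H2d^2\Bigr\},\qquad q(d)=gd+\lambda p(w_i+d)-\lambda p(w_i). \tag{2}$$

Fix $\beta>1$ and $\sigma\in(0,1/2]$. We compare three choices of the step $d$.

*Smooth SCD* takes the fixed step $d=d(L)$.

*Adaptive Smooth SCD* takes $d=d(H)$ for the first $H\in\{H_0,\beta H_0,\beta^2H_0,\ldots\}$ such that

$$f(\mathbf w+d\mathbf e_i)\le f(\mathbf w)+gd+\frac H2d^2. \tag{3}$$

Display (10) of [12] uses one symbol for both the trial constant and a step multiplier. Rule (3) follows the authors' description of their method as coordinate-wise ISTA with backtracking.

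*CDN*, without shrinking heuristics, takes $d=\alpha d(H_0)$ for the first $\alpha\in\{1,\beta^{-1},\beta^{-2},\ldots\}$ such that

$$F(\mathbf w+d\mathbf e_i)-F(\mathbf w)\le\sigma\alpha\,q(d(H_0)). \tag{4}$$

We use this rule from [13,14] for both regularizers.

**Algorithm 1.** Primal CD

```
Initialize w = 0.
repeat
    1. choose a coordinate i
    2. calculate g and H_0
    3. calculate d by the fixed step, by (3), or by (4)
    4. w_i := w_i + d
until a stopping condition is satisfied
```

The coordinates may be drawn independently and uniformly, follow a fresh uniform permutation in each pass, or follow the cyclic order $1,\ldots,N$. Let $\mathbf W^T$ be the iterate after $T$ passes. Constants in asymptotic notation depend only on $\beta$ and $\sigma$ unless stated otherwise.

**Theorem 2.1.** *For every sufficiently large $n$, there is a training set with $N=4n+6$, $m=323n+3$ and $L=\Theta(n^3)$ that has the following properties. Each sample has at most six nonzero features, each equal to $\pm1/(4n)$ or to an integer of modulus $O(n^{3/2})$. Let $0<\epsilon\le n$ and $\mu=\min\{\epsilon,1\}\,n^{-3}2^{-n}$. Assume $0\le\lambda\le\mu$ if $P(\mathbf w)=\|\mathbf w\|_1$, and $0\le\lambda\le\mu^2/(16m)$ if $P(\mathbf w)=\|\mathbf w\|_2^2$. Then*

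*i) $\|\mathbf w^*\|^2=O(n)$, and Smooth SCD with independent sampling satisfies*
$$\mathbf EF(\mathbf W^T)-F^*\le O(n^3/T)\,F(\mathbf 0).$$

*ii) For Adaptive Smooth SCD and for CDN, in each of the three orders, with probability at least $9/10$,*
$$F(\mathbf W^T)-F^*\ge F(\mathbf 0)/81\quad\text{for all }T\le4^n,\qquad\text{and}\qquad\sup_{T\ge0}\|\mathbf W^T\|_\infty\ge2^n/14 .$$

Since $0<F^*\le F(\mathbf 0)$, the relative error $(F(\mathbf W^T)-F^*)/F^*$ also stays above one percent on this event. Part i) remains true with the Lipschitz constant of the full gradient, as used in [12], because six nonzeros per sample make it at most $6L$.

We now describe the training set. It has $2n+3$ *variables*,

$$u_n,\ldots,u_0,\quad z_{n-1},\ldots,z_0,\quad v,\ v',$$

and we set $u_{n+1}=z_n=0$. Each variable is the sum of two consecutive components of $\mathbf w$, in the order displayed. Thus every feature occurs twice, and a step $d$ on either copy changes the variable by $d$. Let

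$$S=80n,\qquad m=4S+3n+3,\qquad a=\lceil200\sqrt m\,\rceil,\qquad M=Cna,$$

where the integer $C=C(\beta,\sigma)\ge1$ is chosen in the proof. With $\ell(s)=(1+s)_+^2$ and $\rho(s)=2\ell(-s)+\ell(s)$, define

$$\begin{aligned}
f={}&S\bigl[\ell(-v)+\rho(u_0+v)\bigr]+\ell\bigl(M(v-v')\bigr)+\ell\bigl(M(v'-v)\bigr)\\
&+\sum_{k=1}^{n+1}\ell\bigl(M(u_k-2u_{k-1})\bigr)\\
&+n\,\ell\Bigl(-\frac{z_0}{4n}\Bigr)+\sum_{k=1}^{n}\ell\bigl(a(2z_{k-1}-z_k-u_k)\bigr).
\end{aligned}\tag{5}$$

Each $\ell$ of a linear form is the loss of one sample, and integer weights are repetitions. Hence (5) has the form (1), with $F(\mathbf 0)=m$ and $L=10M^2+2a^2$. We call the terms of the first sum the *stiff links* and those of the second sum the *soft links*.

The stiff links approximately enforce $u_k\le2u_{k-1}$. The soft links give each $u_k$ a small incentive to rise. When $u_k$ is far below $2u_{k-1}$, line search lets it rise with steps suited to curvature of order $a^2$. Apart from the tiny effect of the regularizer, it can fall only when stiff link $k$ is active, and then the curvature has order $M^2$. So $u_k$ reaches nearly $2u_{k-1}$ before $u_{k-1}$ has fallen much. After $n$ such stages $u_n$ has order $2^n$, and $u_0$ cannot return to its optimal value until $u_n$ comes back.

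Doubling chains are a familiar way to force exponentially large solutions, as in [6]. In (5) the solution stays small, and the large values are produced by the step rule.

## 3 Upper Bounds for SCD Algorithms with Line Search

Theorem 2.1 uses weak regularization and a wide range of local constants. The next theorem shows that Adaptive Smooth SCD can be exponentially slow only when both are present. It holds for general smooth losses. Part i) is the level-set argument of [9,4], included for comparison. Part ii) involves no level set.

**Theorem 3.1.** *Let $f\ge0$ be convex and differentiable, with componentwise Lipschitz constants at most $L$. Assume that $F=f+\lambda P$ has a minimizer $\mathbf w^*$ and that $F(\mathbf 0)>0$. Run Adaptive Smooth SCD from zero with independent sampling and initial trial constants $H_0\in[\epsilon,L]$. Let $\zeta\in(0,1)$. Then $\mathbf EF(\mathbf W^T)-F^*\le\zeta F(\mathbf 0)$ in each of the following cases.*

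*i) $\lambda>0$, and $T\ge\frac2\zeta\bigl(1+4\beta LF(\mathbf 0)/\lambda^2\bigr)$ if $P(\mathbf w)=\|\mathbf w\|_1$, or $T\ge\frac2\zeta\bigl(1+4\beta L/\lambda\bigr)$ if $P(\mathbf w)=\|\mathbf w\|_2^2$.*

*ii) $\lambda\ge0$, $\kappa\ge\beta L/\epsilon$, and $T\ge2\bigl(2\kappa+\beta L\|\mathbf w^*\|^2/F(\mathbf 0)\bigr)\zeta^{-1-4\sqrt\kappa}$.*

Let $T_{\rm ad}$ be the least number of passes after which Adaptive Smooth SCD with independent sampling has expected gap at most $F(\mathbf 0)/100$. Define $T_{\rm fix}$ in the same way for Smooth SCD. The fixed-step guarantee is $T_{\rm fix}=O(B)$, where $B=1+L\|\mathbf w^*\|^2/F(\mathbf 0)$.

**Corollary 3.1.** *i) Fix $\epsilon\in(0,1]$. For every sufficiently small $\lambda>0$, there is a problem (1) with $O(\log(1/\lambda))$ samples and features on which $T_{\rm fix}=O(\log^3(1/\lambda))$, whereas*

$$T_{\rm ad}=\widetilde\Theta(\lambda^{-2})\ \text{ if }P(\mathbf w)=\|\mathbf w\|_1,\qquad T_{\rm ad}=\widetilde\Theta(\lambda^{-1})\ \text{ if }P(\mathbf w)=\|\mathbf w\|_2^2.$$

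*Here $\widetilde\Theta$ hides powers of $\log(1/\lambda)$ and constants depending on $\epsilon$.*

*ii) As $\kappa\to\infty$, the supremum of $T_{\rm ad}/B$ over all problems (1) and all safeguards with $\beta L/\kappa\le\epsilon\le L$ is $\exp(\Theta(\sqrt\kappa))$.*

The safeguard $\epsilon$ is introduced in [12] to make the subproblem well defined. Part ii) shows that it also controls the worst-case cost of the line search.

## 4 Conclusion

We have shown that local componentwise constants can turn a polynomial number of passes into an exponential one on the $L_2$-loss SVM. The initial-distance guarantee of fixed-step SCD therefore does not extend to Adaptive Smooth SCD or CDN, even with an extra factor polynomial in the size of the training set. These are worst-case results with large constants and very weak regularization, so they are consistent with the good experimental performance reported in [12,14]. We leave open whether the same separation holds for the logistic loss, or for features in $\{0,\pm1\}$.

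## Appendix

In Lemmas A.1–A.5, $f$ is given by (5), the assumptions of Theorem 2.1 hold, and $n$ is large. Put $\eta=1/200$, so that $\sqrt m/M\le\sqrt m/a\le\eta$. Note that $m\le324n=4.05S$. Define the nonnegative quantities

$$\tau_0=\tfrac12\Bigl(1-\frac{z_0}{4n}\Bigr)_+,\qquad\tau_k=2a\bigl(1+a(2z_{k-1}-z_k-u_k)\bigr)_+,\qquad\pi_k=2M\bigl(1+M(u_k-2u_{k-1})\bigr)_+ .$$

For $0\le j<n$ and $1\le k\le n$,

$$\partial_{z_j}f=2\tau_{j+1}-\tau_j,\qquad\partial_{u_k}f=\pi_k-2\pi_{k+1}-\tau_k,\qquad\partial_{u_0}f=S\rho'(u_0+v)-2\pi_1. \tag{6}$$

On $[-1,1]$ we have $\rho(s)=3s^2-2s+3$. The tangents at $1/2$ give $\rho(s)\ge\frac94+s$ and $\ell(-v)\ge\frac34-v$ everywhere. Hence

$$f\ge S(3+u_0). \tag{7}$$

**Lemma A.1.** *At every point with $F\le m$:*

*i) $2^{-k}u_k\le2^{-j}u_j+\eta$ for $0\le j\le k\le n$.*

*ii) $\tau_0\ge1/4$, $-1<u_0+v<2$ and $|v-v'|\le\eta$.*

*iii) For each coordinate $i$, all subgradients of $\lambda p$ between $w_i$ and $w_i+d(H_0)$ have modulus at most $\mu$.*

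*Proof.* Every residual is at most $\sqrt m$. So $u_k-2u_{k-1}$, $2z_{k-1}-z_k-u_k$ and $|v-v'|$ are all at most $\eta$. Multiplying the first bound by $2^{-k}$ and summing gives i).

By (7), $u_0\le1.05$. Multiplying the second bound by $2^{-k}$ and summing gives

$$z_0\le\sum_{k=1}^n2^{-k}u_k+\eta\le2n,$$

so $\tau_0\ge1/4$. The bounds on $u_0+v$ follow from $\rho(u_0+v)\le4.05$.

Part iii) is immediate for the $l_1$ regularizer. For the $l_2$ regularizer, $w_i+d(H_0)=(H_0w_i-g)/(H_0+2\lambda)$, $\lambda w_i^2\le m$ and $|g|\le\sqrt{2Lm}$. The modulus of the derivative is thus at most

$$2\lambda\Bigl(|w_i|+\frac{|g|}\epsilon\Bigr)\le\frac\mu2+\mu\cdot\frac\mu\epsilon\cdot\frac{\sqrt{2Lm}}{8m}\le\mu.\qquad\square$$

The next lemma contains all that we use about the two line searches. In particular, it shows that $F$ never increases, so Lemma A.1 applies to every iterate.

**Lemma A.2.** *Consider a step $d$ of Adaptive Smooth SCD or CDN from a point with $F\le m$. Let $\delta$ be the decrease of $F$, and let $d_0=d(H_0)$.*

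*i) $|H_0d_0+g|\le\mu$, the step $d$ lies between $0$ and $d_0$, and $\delta\ge\sigma H_0d^2$.*

*ii) If $K\ge H_0$ and $\nabla_if$ is $K$-Lipschitz between $\mathbf w$ and $\mathbf w+d_0\mathbf e_i$, then $\delta\ge\sigma(|g|-\mu)_+^2/(\beta K)$. If this holds with $K=H_0$, then $d=d_0$.*

*Proof.* Optimality in (2) means $-Hd(H)\in\partial q(d(H))$. Since $q$ is convex and $q(0)=0$, it follows that $-q(d(H))\ge Hd(H)^2$. For $H\ge H_0$, monotonicity of $\partial q$ places $d(H)$ between $(H_0/H)d_0$ and $d_0$. Lemma A.1 iii) then gives $|Hd(H)+g|\le\mu$ and

$$-q(d(H))\ge(|g|-\mu)_+^2/H. \tag{8}$$

Under (3), $\delta\ge-q(d)-Hd^2/2\ge-q(d)/2$, which gives i). The test succeeds once $H\ge K$. Thus the accepted $H$ is at most $\beta K$, and (8) gives ii).

Under (4), $\delta\ge-\sigma\alpha q(d_0)\ge\sigma\alpha H_0d_0^2\ge\sigma H_0d^2$. For $\alpha\le H_0/K$,

$$F(\mathbf w+\alpha d_0\mathbf e_i)-F(\mathbf w)\le\alpha q(d_0)+\tfrac K2\alpha^2d_0^2\le\tfrac\alpha2q(d_0),$$

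so the test succeeds. Thus the accepted $\alpha$ is at least $H_0/(\beta K)$, and (8) again gives ii). For both rules, the first trial succeeds when $K=H_0$. $\square$

**Lemma A.3.** *A step on $v$, or a step that decreases $u_k$ with $1\le k\le n$, satisfies*

$$|d|\le\frac{\sqrt{\delta/(2\sigma)}}M+n^{-3}2^{-n}.$$

*Proof.* One of the two samples containing $v'$ is always active, so a step on $v$ has $H_0\ge2M^2$. The same holds for $u_k$ if stiff link $k$ is active. In these cases, apply Lemma A.2 i). Otherwise $g\le0$ by (6), and Lemma A.2 i) gives $d\ge-\mu/\epsilon\ge-n^{-3}2^{-n}$. $\square$

An upward step on $u_k$ may be short because stiff link $k+1$ is active. Two successive steps overcome this. Call two variables *neighbors* if they occur in a common sample.

**Lemma A.4.** *At an iterate, suppose that either*

*a) $1\le k\le n$, $2u_{k-1}-u_k>1/20$ and $\varphi:=\tau_k\ge4\mu$; or*

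*b) $k=0$ and $u_0+v\le1/4$, in which case $\varphi:=-S\rho'(u_0+v)\ge S/2$.*

*Then two steps on $u_k$, with its neighbors held fixed, decrease $F$ by at least $\sigma\varphi^2/(32\beta a^2)$.*

*Proof.* Let $b=2a^2$ in case a) and $b=6S$ in case b). Then $\epsilon\le b\le2a^2$ and $\varphi\ge4\mu$. By the *soft part* we mean soft link $k$ in case a) and $S\rho(u_0+v)$ in case b). Its derivative in $u_k$ is $-\varphi$. Its second derivative equals $b$ at the current point and never exceeds $b$.

Let $-\varphi'$ and $b'$ be the contributions of stiff link $k+1$ to $g$ and $h$. Both vanish if this link is inactive. In case a), stiff link $k$ is inactive. Hence

$$(b+b')d_0=\varphi+\varphi'-\xi,\qquad|\xi|\le\mu,$$

and $d_0>0$.

In case a), the bound $\sqrt m$ on residuals gives $\varphi\le\eta b$ and $\varphi'\le\eta b'$, so $d_0\le2\eta$. The same bound applies to the second step if the soft link is still active. Since $1/20-4\eta>1/M$, stiff link $k$ then stays inactive on both trial segments.

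In both cases, increasing $u_k$ cannot activate stiff link $k+1$. So the second derivative on the first trial segment is at most $H_0=b+b'$, and the full step $d_0$ is accepted.

If $bd_0\ge\varphi/2$, this step decreases $F$ by at least $\sigma bd_0^2\ge\sigma\varphi^2/(4b)$.

Otherwise $b'd_0>\varphi'$, which means that stiff link $k+1$ was active and is now inactive. The derivative of the soft part is still at most $-\varphi/2$, and its second derivative is still $b$. Lemma A.2 ii), with $K=b$, shows that the second step decreases $F$ by at least $\sigma\varphi^2/(16\beta b)$. $\square$

Define the *levels*

$$\theta_0=\tfrac14-v,\qquad\theta_k=2^{-k}u_k\quad(1\le k\le n).$$

**Lemma A.5.** *There is $c=c(\beta,\sigma)>0$, independent of $C$, with the following property. If $\theta_k<\theta_{k-1}-2^{-k}/20$ at the start of a pass, where $1\le k\le n$, then the conditional expected decrease of $F$ in that pass is at least $c\,4^{-k}/a^2$.*

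*Proof.* Put $\gamma=2^{-k-3}$, so that $\gamma\ge4\mu$. We first select a variable $X$ from the state at the start of the pass.

If $k=1$ and $u_0+v\le1/4$, take $X=u_0$, which satisfies case b) of Lemma A.4. In all other cases, the hypothesis gives $2u_{k-1}-u_k>1/20$. By (6) and Lemma A.1,

$$\tfrac14\le\tau_0=\sum_{j=0}^{k-1}2^j(-\partial_{z_j}f)+2^k\tau_k .$$

The coefficients sum to less than $2^{k+1}$. So either $\tau_k\ge\gamma$ and we take $X=u_k$, or $-\partial_{z_j}f\ge\gamma$ for some $j<k$ and we take $X=z_j$.

Suppose that $X$ is updated twice before any neighbor is updated. Then $F$ decreases by $\Omega(\gamma^2/a^2)$. This follows from Lemma A.4 if $X$ is a $u$-variable, and from Lemma A.2 ii) with $K=10a^2$ if $X=z_j$. The variable $X$ and its neighbors form a set of $\nu\le5$ variables, or $2\nu$ coordinates.

*Independent sampling.* The number of steps of the pass that fall in this set is binomial with integer mean $2\nu$, so it is at least two with probability at least $1/2$. Given this, the first two such steps both update $X$ with probability $\nu^{-2}$. The required event has probability at least $1/50$.

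*Random permutations.* The required event has probability $\binom{2\nu}{2}^{-1}\ge1/45$.

*Cyclic order.* The two steps on $X$ are consecutive. If $X=u_j$, the only neighbor updated earlier in the pass is $u_{j+1}$. This does not affect the hypotheses of Lemma A.4.

If $X=z_j$, at most six earlier steps change $\partial_{z_j}f$. They are on $u_j$ (when $j\ge1$), $u_{j+1}$ and $z_{j+1}$, and each changes it by at most $4a^2|d|$. If the total change is at most $\gamma/2$, apply Lemma A.2 ii) to the first step on $z_j$. Otherwise one of the earlier steps has

$$|d|>\frac{\gamma}{48a^2}>\frac\mu\epsilon ,$$

where we use $a^2=O(n)$. By Lemma A.2 i), that step has $g\ne0$. Some sample containing its variable is therefore active, so $H_0\ge2a^2$. The step decreases $F$ by at least $2\sigma a^2d^2=\Omega(\gamma^2/a^2)$.

None of the constants involves $M$. $\square$

**Proof of Theorem 2.1**

i) The infimum of $f$ is the squared distance from the all-ones vector to a polyhedral cone, so it is attained. Consider a minimizer of $f$. Lemma A.1, used with $\lambda=0$, applies to it. We show that all links are active there.

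By (6), stationarity gives

$$\tau_k=2^{-k}\tau_0>0,\qquad\pi_k=2\pi_{k+1}+\tau_k>0\qquad(1\le k\le n).$$

Suppose that $\pi_{n+1}=0$. Then $2\pi_1=n\tau_0$ and $u_n>0$. Lemma A.1 i) gives $2^{-j}u_j\ge-\eta$ for $0\le j\le n$. As the soft links are active, $2z_{k-1}-z_k-u_k>-1/a\ge-\eta$. Hence $z_0\ge-(n+1)\eta$ and $\tau_0\le1$. Stationarity in $u_0$, $v$ and $v'$ now gives

$$2(1-v)_+=\rho'(u_0+v)=2\pi_1/S\le1/80 .$$

Thus $v>0.99$ and $u_0+v<1/2$, contradicting $u_0\ge-\eta$.

All links are therefore active. A link with residual $r>0$ has argument of modulus $|r-1|\le r^2+1$, so these moduli sum to at most $2m$. Summing the inequalities $2|u_{k-1}|\le|u_k|+|u_k-2u_{k-1}|$, and their analogues for $z$, gives

$$\sum_k|u_k|\le\frac{2m}M,\qquad\sum_k|z_k|\le\frac{2m}M+\frac{2m}a=O(\sqrt n).$$

Also $v,v'=O(1)$ by Lemma A.1. Splitting each variable equally between its two coordinates gives a minimizer $\mathbf w^\circ$ of $f$ with $\|\mathbf w^\circ\|_1=O(\sqrt n)$.

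For $\lambda>0$, the inequalities $F(\mathbf w^*)\le F(\mathbf w^\circ)$ and $f(\mathbf w^*)\ge f(\mathbf w^\circ)$ imply $P(\mathbf w^*)\le P(\mathbf w^\circ)$. So $\|\mathbf w^*\|^2=O(n)$ in every case.

Theorem 1 of Lu and Xiao [5] applies to a convex loss with componentwise Lipschitz constants at most $L$ and a separable convex regularizer. It states that $t$ independently and uniformly sampled steps $d(L)$ from zero give expected gap at most

$$\frac N{N+t}\Bigl(\frac L2\|\mathbf w^*\|^2+F(\mathbf 0)-F^*\Bigr).$$

Substituting $t=TN$, $L=O(n^3)$ and $F(\mathbf 0)=\Theta(n)$ proves i).

ii) Let $T_0=0$. For $1\le k\le n$, define

$$T_k=\min\bigl\{T\ge T_{k-1}:\ \theta_k(\mathbf W^T)\ge\theta_{k-1}(\mathbf W^T)-2^{-k}/20\bigr\},$$

and put $T_{n+1}=T_n+4^n$. *Stage $k$* consists of the passes starting from $\mathbf W^T$ with $T_{k-1}\le T<T_k$. Whether a pass belongs to stage $k$ is determined at its start. Let $D_k$ be the expected decrease of $F$ during stage $k$, so that $\sum_kD_k\le m$. Summing Lemma A.5 over passes shows, by induction on $k$, that $T_k$ is almost surely finite and

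$$\mathbf E[T_k-T_{k-1}]\le4^ka^2D_k/c\qquad(1\le k\le n). \tag{9}$$

Let $s_k$ be the total downward movement of $\theta_{k-1}$ during stage $k$. Let $\nu_k$ be the number of steps in this stage on the variable that defines $\theta_{k-1}$. In each order, a variable receives two steps per pass in conditional expectation. Hence $\mathbf E\nu_k=2\,\mathbf E[T_k-T_{k-1}]$. By Lemma A.3 and the Cauchy–Schwarz inequality,

$$\mathbf Es_k\le2^{1-k}\left(\frac1M\sqrt{\frac{D_k\,\mathbf E\nu_k}{2\sigma}}+n^{-3}2^{-n}\,\mathbf E\nu_k\right).$$

Using (9) for $k\le n$, and $\mathbf E\nu_{n+1}=2\cdot4^n$, we get

$$\mathbf Es_k\le\Bigl(\frac{2a}{M\sqrt{c\sigma}}+\frac{4a^2}{cn^3}\Bigr)D_k\quad(k\le n),\qquad\mathbf Es_{n+1}\le\frac{\sqrt{m/\sigma}}M+\frac2{n^3}.$$

Since $M=Cna$, $m\le324n$ and $a^2=O(n)$,

$$\mathbf E\sum_{k=1}^{n+1}s_k\le\frac{648}{C\sqrt{c\sigma}}+O(1/n).$$

Choose $C$, and then $n$, so large that this is at most $1/200$. By Markov's inequality, $\sum_ks_k\le1/20$ with probability at least $9/10$. We work on this event.

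By definition, $\theta_0(\mathbf W^0)=1/4$ and

$$\theta_k(\mathbf W^{T_k})\ge\theta_{k-1}(\mathbf W^{T_{k-1}})-s_k-2^{-k}/20\qquad(1\le k\le n).$$

Adding these inequalities and including the last stage gives

$$\theta_n(\mathbf W^{T_{n+1}})\ge\frac14-\frac1{20}-\frac1{20}=\frac3{20}.$$

One of the two coordinates of $u_n$ is therefore at least $2^n/14$. By Lemma A.1 i), $u_0\ge1/10$ at this iterate, and (7) gives $F(\mathbf W^{T_{n+1}})\ge3S+8n$.

On the other hand, the point with $v=v'=1/2$ and all other variables zero shows that $F^*\le3S+3n+4$. As $F$ never increases and $T_{n+1}\ge4^n$, for all $T\le4^n$ we have

$$F(\mathbf W^T)-F^*\ge5n-4\ge4n\ge m/81.\qquad\square$$

**Proof of Theorem 3.1**

Let $\mathbf w^t$ be the iterate after $t$ steps. Put

$$\Delta_t=\mathbf EF(\mathbf w^t)-F^*,\qquad\delta_t=\Delta_t-\Delta_{t+1},\qquad r_t^2=\mathbf E\|\mathbf w^t-\mathbf w^*\|^2 .$$

Suppose, for a contradiction, that $\Delta_{TN}>\zeta F(\mathbf 0)$. By monotonicity, the same holds at all earlier steps.

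Accepted constants lie in $[\epsilon,\beta L]$. By (2) and (3), a step on coordinate $i$ decreases $F$ by at least $-q(d)-\beta Ld^2/2$ for every real $d$. Take $d=\theta(w_i^*-w_i^t)$ with $\theta\in[0,1]$ and average over $i$. Convexity gives

$$N\delta_t\ge\theta\Delta_t-\tfrac12\beta L\theta^2r_t^2.$$

For any $V\ge\Delta_t+\beta Lr_t^2$, the choice $\theta=\Delta_t/V$ yields

$$\delta_t\ge\frac{\Delta_t^2}{2NV}. \tag{10}$$

If one value $V$ works for all $t<TN$, then $1/\Delta_{t+1}-1/\Delta_t\ge1/(2NV)$, and so

$$\Delta_{TN}\le2V/T. \tag{11}$$

i) Both $\mathbf w^t$ and $\mathbf w^*$ satisfy $\lambda P\le F(\mathbf 0)$. Thus $r_t^2\le4F(\mathbf 0)^2/\lambda^2$ for the $l_1$ regularizer, and $r_t^2\le4F(\mathbf 0)/\lambda$ for the $l_2$ regularizer. Together with $\Delta_t\le F(\mathbf 0)$, inequality (11) gives the contradiction.

ii) Let $d_i$ be the step that would be taken if coordinate $i$ were drawn at time $t$. It decreases $F$ by at least $\epsilon d_i^2/2$, so $\mathbf E\sum_id_i^2\le2N\delta_t/\epsilon$. Expanding the square and using the Cauchy–Schwarz inequality,

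$$r_{t+1}^2\le r_t^2+2r_t\sqrt{\frac{2\delta_t}{N\epsilon}}+\frac{2\delta_t}\epsilon .$$

Let $V_t=\beta Lr_t^2+2\kappa\Delta_t$. Then $V_{t+1}\le V_t+2\sqrt{2\kappa V_t\delta_t/N}$. By (10) with $V=V_t$, we have $N^{-1/2}\le\sqrt{2V_t\delta_t}/\Delta_t$. Therefore

$$V_{t+1}\le V_t\Bigl(1+4\sqrt\kappa\,\frac{\delta_t}{\Delta_t}\Bigr)\le V_t\Bigl(\frac{\Delta_t}{\Delta_{t+1}}\Bigr)^{4\sqrt\kappa}.$$

It follows that $V_t\le V_0\zeta^{-4\sqrt\kappa}$ for $t\le TN$. Since $V_0\le\beta L\|\mathbf w^*\|^2+2\kappa F(\mathbf 0)$, inequality (11) again gives the contradiction. $\square$

**Proof of Corollary 3.1**

On the training set of Theorem 2.1, the expected gap of Adaptive Smooth SCD after $4^n$ passes is at least $F(\mathbf 0)/90$. Hence $T_{\rm ad}>4^n$, while $B$ and $T_{\rm fix}$ are $O(n^3)$.

i) Take the largest $n$ for which $\lambda$ satisfies the assumption of Theorem 2.1. Then $n=\Theta(\log(1/\lambda))$. With constants depending on $\epsilon$, we have $4^n=\Omega(\lambda^{-2}n^{-6})$ for the $l_1$ regularizer and $4^n=\Omega(\lambda^{-1}n^{-7})$ for the $l_2$ regularizer. Theorem 3.1 i) gives the upper bounds $O(n^4\lambda^{-2})$ and $O(n^3\lambda^{-1})$.

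ii) The upper bound is Theorem 3.1 ii) with $\zeta=1/100$. For the lower bound, take $\epsilon=n$ and any admissible $\lambda$. Then $\beta L/\epsilon=\Theta(n^2)$, so we may choose $n=\Theta(\sqrt\kappa)$. This gives $T_{\rm ad}/B=\Omega(4^n/n^3)=\exp(\Omega(\sqrt\kappa))$. $\square$

## References

1. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences 2(1), 183–202 (2009)
2. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Mathematical Programming 195, 553–603 (2022)
3. Chang, K.W., Hsieh, C.J., Lin, C.J.: Coordinate descent method for large-scale $L_2$-loss linear support vector machines. Journal of Machine Learning Research 9, 1369–1398 (2008)
4. Lee, C.P., Wright, S.J.: Inexact variable metric stochastic block-coordinate descent for regularized optimization. Journal of Optimization Theory and Applications 185, 151–187 (2020)
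5. Lu, Z., Xiao, L.: On the complexity analysis of randomized block-coordinate descent methods. Mathematical Programming 152, 615–642 (2015); arXiv:1305.4723
6. Mukherjee, I., Rudin, C., Schapire, R.E.: The rate of convergence of AdaBoost. Journal of Machine Learning Research 14, 2315–2347 (2013)
7. Nesterov, Y.: Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM Journal on Optimization 22(2), 341–362 (2012)
8. Omiya, G., Poirion, P.L., Takeda, A.: Randomized subspace gradient descent without smoothness information: Adapting to matrix smoothness. Preprint, arXiv:2612.46709
9. Richtárik, P., Takáč, M.: Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. Mathematical Programming 144, 1–38 (2014)
10. Shalev-Shwartz, S., Tewari, A.: Stochastic methods for $l_1$-regularized loss minimization. Journal of Machine Learning Research 12, 1865–1892 (2011)
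11. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Mathematical Programming 185, 487–520 (2021)
12. Tao, Q., Kong, K., Chu, D., Wu, G.: Stochastic coordinate descent methods for regularized smooth and nonsmooth losses. In: ECML PKDD 2012, Part I, LNCS 7523, pp. 537–552 (2012)
13. Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Mathematical Programming 117(1), 387–423 (2009)
14. Yuan, G.X., Chang, K.W., Hsieh, C.J., Lin, C.J.: A comparison of optimization methods and software for large-scale $L_1$-regularized linear classification. Journal of Machine Learning Research 11, 3183–3234 (2010)
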